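# Polyhedral study of fleet size in a temporal rural postman problem: how many agents it takes to exhaust the facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cascaded Graph Formulation (CGF) is a relaxation of the multi-agent Rural Postman Problem with Temporal Unavailability (RPP-TU). An instance with $m$ service arcs never needs more than $m$ working agents. One may therefore expect every facet of the CGF polyhedron to be a lifting of a facet for at most $m$ agents.

This work shows that the expectation fails whenever $m\ge5$, and determines the correct order of growth. Call a facet primitive if it is not lifted from any smaller fleet. On every network with strongly connected deadhead sub-graph, the largest fleet having a primitive facet has between $(1/8-o(1))2^m$ and $(4+o(1))2^m$ agents. Neither bound depends on the size or shape of the network. The lower bound comes from an explicit family of facets. The upper bound also holds when timetables and deadlines restrict the routes.

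*Index Terms:* rural postman problem, multi-agent, replicated graph, facets, lifting.

## I. Introduction

Polyhedral studies of routing problems commonly find facets on small instances and lift them to large ones; see Padberg (1973) for set packing and Grötschel and Padberg (1979) for the travelling salesman problem. In a multi-agent problem, an instance can also grow through its fleet.

Buriuly et al. (2024) introduced the CGF to study the inspection of railway track between scheduled trains. It modifies the replicated graph of Buriuly et al. (2021) by joining identical agent-sub-graphs in a loop. They point out that passing from one agent to several is a real obstacle for the polyhedral study. Their dimension and facet statements, however, take the same form for all fleets of two or more agents. This suggests a question: *on a fixed network, at what fleet size do new facets stop appearing?*

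The closest earlier results are of three kinds. Benavent et al. (2009, 2011) derive families of facets for a $K$-vehicle windy rural postman polyhedron, building on the single-vehicle case. For the plant location polytope, where plants play the part of agents, Cho, Padberg and Rao (1983) prove lifting theorems and find all facets for three clients and any number of plants. Le and Römer (2021) and Le (2025) describe the duals of stabilizing symmetric chains of cones, with one coordinate per permuted index, from one member of the chain. To our knowledge, the fleet size needed to generate all facets of a multi-agent routing polyhedron has not been studied.

This work contributes the following:

- Every facet of the CGF is lifted from at most $(4+o(1))2^m$ agents, and the other agents can be added one at a time in any order.
- Every network has a facet that cannot be lifted from fewer than $(1/8-o(1))2^m$ agents.
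- The upper bound extends to routes that respect an unavailability schedule, even for non-identical agents.

Section II fixes the terminology, and Section III states the question formally. Section IV presents the lemmas and proves the main theorem. Section V discusses small cases and timetables, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Terminologies

**Network.** A network is a directed multi-graph $G=(V,A)$ with a depot vertex and a set $A_*\subseteq A$ of $m\ge1$ service arcs. As in the polyhedral proofs of Buriuly et al. (2024), the deadhead sub-graph $G_D=(V,A\setminus A_*)$ is assumed strongly connected.

**Replicated graph.** Each agent of a finite fleet $\mathcal K$ has a source, a sink, and $m+1$ copies of $G_D$ called layers. For $1\le l\le m$, each service arc has a copy from its tail in layer $l$ to its head in layer $l+1$. The source has arcs to the sink and to the depot of layer 1. The depots of layers $2,\dots,m+1$ have arcs to the sink. Each sink has an arc to the source of the next agent, cyclically.

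**Word.** Elements of $A_*$ are also called letters. A word is a sequence of at most $m$ letters, with repetition allowed.

*Notation.*

- $|w|$ is the length of a word $w$, and $|w|_U$ counts its positions whose letter lies in $U$. We write $|w|_y$ for $|w|_{\{y\}}$.
- $[\,\cdot\,]$ is 1 if the enclosed statement holds, and 0 otherwise.
- $\operatorname{aff}F$ is the affine hull of $F$, and $\operatorname{dir}F$ is the linear space parallel to it.

## III. The Cascaded Graph Formulation with a Variable Fleet

### A. Routes and solutions

A solution of the spatial formulation CGF$_X$ is a non-negative integer circulation on the replicated graph that sends one unit out of each source and uses some copy of every service arc. Let $P(\mathcal K)$ be the convex hull of the solutions.

Every sink-source variable equals 1, and every source-sink variable is determined by the corresponding source-depot variable. We drop both kinds. The remaining variables of agent $k$ form a vector $x^k$, called its *route*. A route consists of at most one source-sink path through the layers, plus any number of intra-layer directed cycles. The service arcs of the path spell a word $w^k$, which is empty if there is no path. Every word occurs, since $G_D$ is strongly connected. An agent with $x^k=0$ is *idle*.

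A solution is thus a tuple of routes whose words together contain every letter. Let $E$ be the linear span of the routes. One agent can serve all letters while another takes an arbitrary route. Hence $P(\mathcal K)$ is full-dimensional in $E^{\mathcal K}$ for $|\mathcal K|\ge2$. Each facet then has an inequality

$$\sum_{k\in\mathcal K}c_k(x^k)\ge b, \tag{1}$$

with $c_k$ linear on $E$, that is unique up to positive scaling.

### B. Primitive facets

The *restriction* of (1) to a non-empty sub-fleet $I\subseteq\mathcal K$ keeps only the terms with $k\in I$. It is valid for $P(I)$. If it defines a facet of $P(I)$, then (1) is *lifted from* $I$.

A facet is *primitive* if it is lifted from no proper sub-fleet. The *fleet threshold* $\kappa(G)$ is the supremum of $|\mathcal K|$ over fleets for which $P(\mathcal K)$ has a primitive facet. Equivalently, it is the least number such that every facet, for every fleet, is lifted from at most that many agents.

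### C. Inequalities on words

Let $Q(\mathcal K)$ be the projection of $P(\mathcal K)$ onto the variables of the service-arc copies. It depends on the network only through $m$. Subtracting from a word its longest proper prefix gives any desired unit vector, so $Q(\mathcal K)$ is full-dimensional for $|\mathcal K|\ge2$.

**Lemma 1.** *An inequality in the service variables defines a facet of $P(\mathcal K)$ if and only if it defines a facet of $Q(\mathcal K)$.*

*Proof.* Let $L$ be the space of intra-layer circulations. It is spanned by directed cycles, because $G_D$ is strongly connected. Summing flow balance over each layer shows that the service variables determine the source-depot and depot-sink variables. So two points of $\operatorname{aff}P(\mathcal K)$ with the same projection differ by an element of $L$.

Both $P(\mathcal K)$ and any non-empty face defined in the service variables are closed under adding intra-layer cycles. The projection therefore lowers both dimensions by exactly $\dim L$. ∎

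A function on words is *order-free* if it has the form

$$h(w)=\lambda(|w|)+\sum_{l=1}^{|w|}\beta(w_l),\qquad \lambda(0)=0. \tag{2}$$

Such a function is linear in the service variables: letter $i$ in position $l$ has coefficient $\lambda(l)-\lambda(l-1)+\beta(i)$. A lone agent must use a permutation of $A_*$, and (2) is constant on permutations. Hence an order-free inequality never defines a facet for a single agent.

**Lemma 2.** *Suppose all $c_k$ in (1) are order-free, and a linear equation $\sum_k h_k(w^k)=h_0$ holds on all tight solutions. Fix an agent $k$ and a letter $a$. Suppose each other letter occurs together with $a$ in a word of length $m$ used by $k$ in some tight solution. Then $h_k$ has the form (2) with $\beta(a)=0$.*

*Proof.* Let $h_k(l,i)$ be the coefficient of letter $i$ in position $l$. Permuting a word preserves tightness. Placing $i$ and $a$ in any two positions and exchanging them shows that $h_k(l,i)-h_k(l,a)$ does not depend on $l$. Take this difference as $\beta(i)$. ∎

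## IV. Polyhedral Study

This section first bounds the number of agents on which a face depends. It then gives two constructions of facets that need many agents, and combines the results in Theorem 1.

### A. The core of a face

The upper bound uses very little about routes. Suppose each agent $k$ has a set of vectors $\mathcal R_k(T)$ for each $T\subseteq A_*$, with $0\in\mathcal R_k(\emptyset)$. A *plan* is a partition $(T_k)$ of $A_*$ into possibly empty parts, together with routes $x^k\in\mathcal R_k(T_k)$. The solutions are the route tuples of plans. For the CGF, $\mathcal R_k(T)$ consists of the routes whose word contains every letter of $T$. Put

$$B(m)=\sum_{s=1}^m\binom ms\left(2\left\lfloor \frac ms\right\rfloor+1\right).$$

**Lemma 3.** *Let (1) be valid, with a non-empty set $F$ of tight solutions. Suppose each $c_k$ is non-negative on $\mathcal R_k(\emptyset)$ and attains a minimum on each non-empty $\mathcal R_k(T)$. Let $F_I$ consist of the members of $F$ that vanish outside $I$. Then there is a set $J$ of at most $B(m)$ agents such that $F_J\neq\emptyset$ and, for all $I\supseteq J$,*

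$$\operatorname{aff}F_I=\{x\in\operatorname{aff}F:\ x^k=0\text{ for }k\notin I\}.$$

The proof reserves a few cheapest agents for each set of letters, a device familiar from kernelization. This preserves the optimal value but may lose dimensions of the face. The main step shows that at most $2^m-1$ further agents restore them. The details are in the Appendix.

### B. Facets from intersecting families

**Lemma 4.** *Let $C_k\subseteq A_*$, for $k\in\mathcal K$ with $|\mathcal K|\ge2$, be pairwise intersecting sets of size at least 3, with union $N$. Suppose that:*

1. *for each $k$ and $i\in C_k$, exactly one agent $k'$, the partner of $k$ at $i$, has $C_k\cap C_{k'}=\{i\}$;*
2. *the graph joining partners is connected;*
3. *the graph joining $k$ and $k'$ when $C_k\cup C_{k'}\ne N$ is connected.*

*Then the following inequality defines a primitive facet of $P(\mathcal K)$:*

$$\sum_{k\in\mathcal K}\Big([\,|w^k|\ge1\,]+|w^k|_{C_k}\Big)\ge3. \tag{3}$$

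Inequalities of this covering shape are known for plant location (Cornuéjols and Thizy 1982; Cho, Padberg and Rao 1983). What matters here is that partners are unique, which makes every agent indispensable. The proof is in the Appendix.

For $r\ge2$, the $(r+1)$-subsets of a $(2r+1)$-set satisfy the hypotheses. The partner of $C$ at $i$ is $(N\setminus C)\cup\{i\}$. Two sets that differ by one exchange have a common partner, and their union is not $N$, so both graphs are connected. Therefore

$$\kappa(G)\ge\binom{2r+1}{r}\qquad\text{whenever }m\ge2r+1\ge5. \tag{4}$$

No set in Lemma 4 can contain another. By Sperner's theorem, this construction stops at $O(2^m/\sqrt m)$ agents. Reaching order $2^m$ calls for sets of many different sizes.

### C. Ladder inequalities

Let $m\ge19$, and let $n$ be the largest odd integer not exceeding $m-2$. Put

$$t=\lfloor (n-5)/6\rfloor,\qquad s=(n-1)/2-t.$$

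Then $n=2s+2t+1$, $t\ge2$ and $s\ge2t+2$. Partition $A_*$ into a set $N$ of $n$ letters, two special letters $y,z$, and a set $D$ of at most one letter.

The fleet has one *hub* $o$. For each *level* $j\in\{0,\dots,t\}$ and each $S\subseteq N$ with $|S|=s+2j$, it also has two *ladder agents* $Y_S$ and $Z_S$. The empty word costs zero, and a non-empty word costs

$$
\begin{aligned}
c_o(w)&=\min(|w|,s+1)+s|w|_y+t|w|_z,\\
c_{Y_S}(w)&=s+j+|w|_{N\setminus S}+(t-j)|w|_z-j\,[\,|w|=1\,],\\
c_{Z_S}(w)&=s+j+|w|_{N\setminus S}+(t-j)|w|_y-t\,[\,|w|=1\,].
\end{aligned}
$$

At level $t$ the last two functions coincide, and we treat $Y_S$ and $Z_S$ as two names of one agent. The *ladder inequality* is

$$\sum_k c_k(w^k)\ge b:=2s+t+1. \tag{5}$$

**Lemma 5.** *Inequality (5) defines a facet of $P(\mathcal K)$. Every sub-fleet from which it is lifted contains all agents of levels $1,\dots,t-1$.*

The proof groups the agents into rungs. Within an inner rung, unique partners force a facet-defining sub-fleet to take all agents or none. If a whole rung is missing, the coefficients on its two sides can be shifted against each other, and the face satisfies a second equation. The Appendix gives the full argument.

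### D. The main theoretical result

**Theorem 1.** *For every network $G$ with $m$ service arcs,*

$$\left(\tfrac18-o(1)\right)2^m\ \le\ \kappa(G)\ \le\ B(m)=(4+o(1))2^m,$$

*where the error terms depend only on $m$. For odd $m$, the constant $1/8$ can be replaced by $1/4$. Moreover, every facet has a set of at most $B(m)$ agents such that it is lifted from every sub-fleet containing that set.*

*Proof.* **Upper bound.** Let (1) define a facet, with $|\mathcal K|>B(m)\ge3$.

Suppose first that only one $c_k$ is non-zero. Then the tight routes of agent $k$ affinely span a hyperplane of $E$. Let $I$ contain $k$ and at least two other agents. The restricted face contains the product of these routes with the full-dimensional polyhedron $P(I\setminus\{k\})$, so it is a facet.

Now suppose that at least two of the $c_k$ are non-zero, and fix any $k$. By uniqueness of (1), the source-depot variable of $k$ is not identically 1 on the facet. So some tight solution $x$ gives $k$ the empty word. Any route can replace $x^k$ in this solution, so $x^k$ minimizes $c_k$ over all routes. Both $0$ and $2x^k$ are routes, so the minimum is zero.

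Thus every $c_k$ is non-negative on routes. The minima in Lemma 3 are attained, because cycles have non-negative cost and there are finitely many paths. Also $b>0$, since otherwise the facet would satisfy two independent equations $c_k(x^k)=0$. For $I\supseteq J$, Lemma 3 gives

$$\operatorname{aff}F_I=\Big\{x\in E^I:\sum_{k\in I}c_k(x^k)=b\Big\}.$$

This set is non-empty and omits the origin, so it is a hyperplane. Hence the restriction to $I$ defines a facet.

The weight $2\lfloor m/s\rfloor+1$ in $B(m)$ is 3 for $s>m/2$ and 5 for $m/3<s\le m/2$. Each range contains $(1/2+o(1))2^m$ subsets. The remaining subsets form an exponentially small fraction and have weight at most $2m+1$. So $B(m)=(4+o(1))2^m$.

**Lower bound.** Restrict (5) to a minimal sub-fleet from which it is lifted. The result is a primitive facet, so Lemma 5 gives

$$\kappa(G)\ge2\sum_{j=1}^{t-1}\binom n{s+2j}.$$

The sum counts the subsets of $N$ of one parity with sizes between $n/3+O(1)$ and $2n/3-O(1)$. It equals $(1-o(1))2^{n-1}$. Finally, $n=m-2$ for odd $m$ and $n=m-3$ for even $m$. ∎

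## V. Results and Discussion

### A. Networks with few service arcs

Inequality (4) gives $\kappa(G)>m$ for every $m\ge5$. Table I evaluates the bounds. Nine is the number of service arcs in the Mumbai case study of Buriuly et al. (2024).

| Service arcs $m$ | Lower bound (4) | Upper bound $B(m)$ |
|---|---|---|
| 5 | 10 | 153 |
| 7 | 35 | 619 |
| 9 | 126 | 2481 |

*Table I: Bounds on the fleet threshold, valid for every network.*

For $m=5$, inequality (3) has ten agents, and its partner graph is the Petersen graph. At most three agents serve any arc in a tight solution, yet none of the ten can be removed.

This facet cuts off a simple fractional point. Let each agent $k$ serve the two letters outside $C_k$ with weight $1/4$, and be idle otherwise. Every service arc receives weight exactly 1, while the left side of (3) is $5/2$. For any one service arc, the four agents serving it can take turns, so the point is an average of integer flows that all serve that arc. No cut derived from the flow constraints and a single service constraint can therefore remove it.

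### B. Timetables and non-identical agents

Fix an unavailability schedule, and give each agent its own running times and deadline. Allow an agent either to be idle or to follow a path that can be scheduled within these data. Let $P'(\mathcal K)$ be the convex hull of the tuples of such routes that serve every service arc exactly once.

**Corollary 1.** *Every facet-defining inequality of $P'(\mathcal K)$ is lifted from at most $B(m)+m$ agents.*

*Proof.* Let $\mathcal R_k(T)$ be the finite set of allowed routes serving exactly the letters of $T$, once each. Then $\mathcal R_k(\emptyset)=\{0\}$, and Lemma 3 applies. Form $I$ by adding to $J$ the at most $m$ working agents of one non-tight solution. The restricted face is then non-empty and proper.

Every point of $\operatorname{aff}P'(I)$ satisfying (1) with equality lies in $\operatorname{aff}F$, and hence in $\operatorname{aff}F_I$. So the restricted face has codimension one. ∎

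## VI. Conclusion

The CGF polyhedron stops acquiring primitive facets at a fleet size of $\Theta(2^m)$, on every network. Lifting from two agents, or even from $m$ agents, therefore cannot give a complete description for all fleets once $m\ge5$.

Two points remain open. The constants in Theorem 1 do not match, and the true constant may depend on the network. Also, the lower bound is proved for the CGF, which permits repeated service. For the exact-service polytope, only the upper bound is established here.

## VII. Appendix: Proofs of the Lemmas

### Proof of Lemma 3 (from Section IV-A)

If $|\mathcal K|\le B(m)$, take $J=\mathcal K$. Otherwise, let $f_k(T)$ be the minimum of $c_k$ on $\mathcal R_k(T)$, with value $\infty$ if that set is empty. We identify a route of agent $k$ with the tuple that has this route in block $k$ and zeros elsewhere.

**Step 1: Deputies.** Go through the non-empty sets $T\subseteq A_*$ in order of increasing size. Among the agents not yet chosen, choose the $2\lfloor m/|T|\rfloor$ with smallest $f_k(T)$. Call them the *deputies* of $T$ and give them *rank* $|T|$. Let $J_1$ be the set of all deputies. All other agents have rank $\infty$.

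For each deputy $j$ of $T$ with $f_j(T)<\infty$, fix a cheapest route $\rho_j\in\mathcal R_j(T)$.

A plan is *clean* if all agents with empty parts are idle. In a tight plan, such agents have cost zero, so making them idle preserves tightness.

A non-empty part $T$ is *misplaced* if its holder $k$ has rank greater than $|T|$. In that case $f_j(T)\le f_k(T)$ for every deputy $j$ of $T$. In a clean plan, a *handover* gives a misplaced part $T$ to one of its deputies $j$ that holds an empty part. Agent $j$ takes route $\rho_j$, and $k$ becomes idle. The cost does not increase, so a clean tight plan stays clean and tight. The number of misplaced parts drops by one.

**Step 2: Tidying a plan.** Let $H$ be a set of at most two agents, of distinct ranks. We claim that handovers not involving $H$ can eliminate all misplaced parts held outside $H$.

Let $U$ be a smallest such part, and put $p=\lfloor m/|U|\rfloor$. A deputy of $U$ outside $H$ cannot hold a smaller non-empty part, since that part would be misplaced. At most $p-1$ other parts have size at least $|U|$, and at most one deputy of $U$ lies in $H$. So one of the $2p$ deputies is available. Repeating this proves the claim.

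Taking $H=\emptyset$ shows that $F_{J_1}\ne\emptyset$. Put $W_0=\operatorname{dir}F_{J_1}$.

**Step 3: Moves.** A *move of agent $k$* is a vector of one of two kinds:

- a route $r$ that $k$ uses in a tight plan while holding an empty part;
- a difference $r-\rho_j$, where $k$ uses $r$ in a clean tight plan and can hand its part over to $j$.

Every member of $F$ is reduced to a member of $F_{J_1}$ by subtracting moves. So $\operatorname{dir}F$ is spanned by $W_0$ and the moves. We claim that every move of $k$ lies in $\operatorname{dir}F_{J_1\cup\{k\}}$.

For the first kind, clean the plan and tidy it with $H=\{k\}$. This gives $u\in F_{J_1}$ in which $k$ has an empty part and is idle. The solution $u+r$ is also tight.

For the second kind, let $T$ be the part of $k$, and tidy with $H=\{j,k\}$. This gives a tight solution $u+r\in F_{J_1\cup\{k\}}$ in which only $T$ is misplaced. At most $\lfloor m/|T|\rfloor-1$ deputies of $T$ now hold non-empty parts. So a strict majority of its deputies, including $j$, can receive $T$. For each such deputy $j'$ we have $u+\rho_{j'}\in F_{J_1}$. Taking $j'=j$ proves the claim.

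The routes $\rho_{j'}$ of this majority are congruent modulo $W_0$, and any two strict majorities intersect. Hence, over all moves of the second kind, the class of $\rho_j$ modulo $W_0$ depends only on $T$. Let $W^*$ be the span of $W_0$ and all $\rho_j$ occurring in moves. Then

$$\dim W^*-\dim W_0\le2^m-1. \tag{6}$$

**Step 4: Completing the core.** Moves of deputies lie in $W_0$, by Step 3. For $k\notin J_1$, let $W_k$ be the span of the moves of $k$, and put

$$U_k=\{v\in W_k:\ v^k=0\}.$$

Each vector of $U_k$ is a combination of routes $\rho_j$ occurring in moves, so $U_k\subseteq W^*$. By (6), there is a set $J_2$ of at most $2^m-1$ agents outside $J_1$ such that $W_0+\sum_{k\in J_2}U_k$ contains every $U_k$. Put $J=J_1\cup J_2$. Then $|J|\le B(m)$, and every $U_k$ lies in $\operatorname{dir}F_J$.

Let $I\supseteq J$, and let $v\in\operatorname{dir}F$ vanish outside $I$. Write $v=v_0+\sum_{k\notin J_1}v_k$ with $v_0\in W_0$ and $v_k\in W_k$. For $k\in I$, Step 3 gives $v_k\in\operatorname{dir}F_I$. For $k\notin I$, only $v_k$ contributes to block $k$, so $v_k\in U_k\subseteq\operatorname{dir}F_I$. Hence $v\in\operatorname{dir}F_I$.

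The reverse inclusion is immediate. Since $F_I\neq\emptyset$, the statement about affine hulls follows. ∎

### Proof of Lemma 4 (from Section IV-B)

By Lemma 1, we work in $Q(\mathcal K)$.

**Validity.** A single working agent pays at least 4. Two working agents pay 2, plus at least 1 for a letter common to their sets. Three or more pay at least 3.

**Facet.** Let $k'$ be the partner of $k$ at $i$. Give $k$ the letters of $A_*\setminus C_k$, and give $k'$ those of $C_k\setminus\{i\}$. Serve $i$ either by $k$, or by a third agent $k''$ with $i\notin C_{k''}$. All these solutions are tight. They stay tight when a working agent extends its word by letters outside its own set. By hypothesis 3, every agent occurs as $k''$ for some $i$, and so has a tight one-letter word.

Let $\sum_kh_k(w^k)=h_0$ hold on the face. Lemma 2, applied with any $a\notin C_k$, shows that $h_k$ is order-free. Extending the one-letter word then gives, for non-empty $w$,

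$$h_k(w)=\mu_k+\sum_{i\in C_k}\beta_k(i)|w|_i.$$

Comparing the two ways to serve $i$ gives $\beta_k(i)=\mu_{k''}$ whenever $i\in C_k\setminus C_{k''}$. By hypothesis 3, all $\mu_k$ have a common value. Each $i\in C_k$ is missed by the partner of $k$ at any other letter, so every $\beta_k(i)$ has this value too. The equation is thus a multiple of (3).

**Primitivity.** In a tight solution, $k$ can use a letter $i\in C_k$ only together with its partner at $i$. Suppose a sub-fleet of at least two agents contains $k$ but not this partner. Then all $m$ variables of $k$ for the letter $i$ vanish on the restricted face, so it is not a facet. Single agents were excluded in Section III-C. A facet-defining sub-fleet is therefore closed under partners, and by hypothesis 2 it equals $\mathcal K$. ∎

### Proof of Lemma 5 (from Section IV-C)

Again we work in $Q(\mathcal K)$. Call $y$ the *own* letter of $Y_S$ and $z$ its *foreign* letter. For $Z_S$ the roles are reversed.

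**Step 1: Validity and tight solutions.** In this step, words may have any length.

The one-letter word $y$ costs exactly $s$ for every ladder agent. Any other one-letter word costs a ladder agent at least $s-t\ge t+2$, whereas appending that letter to the hub's word costs at most $t+1$. It therefore suffices to prove (5) when every one-letter ladder word is $y$. It then also follows that all tight solutions have this property.

Call a ladder agent *long* if its word has at least two letters. The left side of (5) is the sum of three amounts:

- the base charges $s+j$ of the long agents;
- the charge $\nu=\min(|w^o|,s+1)+\sum_{\text{long}}|w|_{N\setminus S}$;
- the charge $\tau$, consisting of the $|w|_y$ and $|w|_z$ terms of the hub and the long agents, plus $s$ for each one-letter ladder word.

Let $U$ be the set of letters of $N$ lying in no long agent's set. Then $\nu\ge\min(|U|,s+1)$.

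*Case (a): no long agent.* Here $\nu\ge s+1$ and $\tau\ge s+t$, so (5) holds. At equality, the hub uses $z$ exactly once.

*Case (b): one long agent, of level $j$.* Here $|U|=s+1+2(t-j)$, so $\nu\ge s+1$. The foreign letter costs at least $t-j$ wherever it is served. The total is at least $(s+j)+(s+1)+(t-j)=b$. At equality, the following hold:

- The hub uses no $z$, unless the long agent is a $Y$-agent of level 0.
- If $j<t$, the foreign letter occurs exactly once in the solution. It is in the long agent's word, apart from the exception just noted.
- If $j<t$, then $|U|>s+1$. This forces $|w^o|\ge s+1$, so the long agent uses no letter of $N\setminus S$.

*Case (c): two long agents, with sets $S,S'$ and levels $j,j'$.* If $j+j'\ge t+1$, the base charges alone reach $b$. Otherwise put $d=t-j-j'\ge0$. Then $|U|\ge2d+1$ and $2d+1\le s+1$, so the total is at least

$$(2s+t-d)+(2d+1)=b+d.$$

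At equality $\tau=0$, so the two agents can be named $Y_S$ and $Z_{S'}$. Moreover, one of the following holds:

- $j+j'=t+1$, $S\cup S'=N$ and $\nu=0$;
- $j+j'=t$, the sets $S,S'$ are disjoint, and $\nu=1$ pays for the single letter of $U$.

*Case (d): three or more long agents.* The total is at least $3s>b$.

**Step 2: The face is a facet.** Below, a set stands for any word listing its letters once, and unmentioned agents are idle. The following solutions are tight.

- **(T1)** A ladder agent takes $yz$, and the hub takes $N\cup D$.
- **(T2)** A level-$t$ agent takes $S\cup D\cup\{y,z\}$. The $s+1$ letters of $N\setminus S$ are divided arbitrarily between it and the hub.
- **(T3)** $Y_S$ takes $S\cup D\cup\{y\}$ and $Z_{S'}$ takes $S'\cup\{z\}$, where $S$ and $N\setminus S'$ differ in exactly one letter. If this letter is uncovered, either agent or the hub serves it.
- **(T4)** The hub takes $A_*$.
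- **(T5)** The hub takes $A_*\setminus\{y\}$. Either some ladder agent takes $y$, or a $Y$-agent of level 0 takes $yy$.

Tightness is preserved by *padding*, up to length $m$. A long agent may append its own letter or letters of $S\cup D$. A hub word of length at least $s+1$ may be extended by letters of $N\cup D$.

Let $\sum_kh_k(w^k)=h_0$ hold on the face. Lemma 2 applies to the hub by (T4), with $a\in N$. It applies to each ladder agent by the padded forms of (T1) and (T3), with $a\in S$. Write each $h_k$ in the form (2).

For a ladder agent, padding (T1) shows that $\lambda_k(\ell)$ equals a constant $\mu_k$ for $\ell\ge2$. It also shows that $\beta_k$ vanishes on $S\cup D$ and on the own letter. At level $t$, this includes both $y$ and $z$. For the hub, padding (T1) and (T2) shows that $\beta_o$ vanishes on $N\cup D$ and that $\lambda_o(\ell)$ is constant for $\ell\ge s+1$.

Subtract a multiple of (5), taken as an equation, so that $\lambda_o(1)=0$. We show that all coefficients now vanish.

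Moving the uncovered letter in (T3) from the hub to a ladder agent gives $\beta_k=0$ on $N\setminus S$. Then (T2) gives $\lambda_o\equiv0$. So (T3) reads

$$\mu_{Y_S}+\mu_{Z_{S'}}=h_0.$$

Represent the name $Y_S$ by $S$, and the name $Z_{S'}$ by $N\setminus S'$. The pairs in (T3) become the edges of the hypercube on $N$, restricted to sizes $s,\dots,s+2t+1$. This bipartite graph is connected. Hence all $\mu_{Y_S}$ equal some $\mu_Y$, all $\mu_{Z_{S'}}$ equal some $\mu_Z$, and $\mu_Y+\mu_Z=h_0$.

For a level-$t$ agent, (T1) gives $\mu_Y=\mu_Z=h_0$. Therefore $h_0=\mu_Y=\mu_Z=0$.

Now (T1) shows that $\beta_k$ vanishes on the foreign letter. Solution (T5) with $yy$ gives $\beta_o(z)=0$, and (T4) gives $\beta_o(y)=0$. Finally, (T5) with $y$ gives $\lambda_k(1)=0$ for every ladder agent. So (5) defines a facet.

**Step 3: An inner rung is present entirely or not at all.** Let the restriction to $I$ define a facet. Then $|I|\ge2$. For $0<j<t$, let *rung $j$* consist of the $Y$-agents of level $j$ and the $Z$-agents of level $t-j$.

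Take an agent of this rung, with set $S$, and a letter $i\in N\setminus S$. By Step 1, it uses $i$ in a tight solution only together with the agent of the opposite type whose set is $N\setminus(S\cup\{i\})$. If the first agent lies in $I$, so must the second. Otherwise $m$ variables would vanish on the restricted face.

These pairs are the hypercube edges between sizes $s+2j$ and $s+2j+1$, which form a connected graph. So $I$ contains all of rung $j$ or none of it.

**Step 4: No inner rung is missing.** Suppose $I$ misses rung $j^*$, where $0<j^*<t$. Call a $Y$-agent *high* if its level exceeds $j^*$, and a $Z$-agent *high* if its level exceeds $t-j^*$. Level-$t$ agents are high under both names. Call the other ladder agents of $I$ *low*. Their levels are strictly below the respective cut-offs. Define the order-free functions

$$
h_k(w)=\begin{cases}
|w|_z & \text{for the hub and the low }Y\text{-agents},\\
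|w|_y-[\,|w|=1\,] & \text{for the low }Z\text{-agents},\\
[\,|w|\ge2\,] & \text{for the high agents}.
\end{cases}
$$

Each vanishes on the one-letter word $y$. We check that $\sum_{k\in I}h_k(w^k)=1$ on every tight solution within $I$.

- In case (a), the hub's single $z$ contributes 1.
- In case (b) with a high agent, that agent contributes 1 and the hub uses no $z$. With a low agent, the single foreign letter contributes 1.
- In case (c), the levels sum to $t$ or $t+1$. Two high agents would have sum at least $t+2$, and two low agents at most $t-2$. So exactly one is high, and it contributes 1. Since $\tau=0$, nothing else contributes.

This equation is not a multiple of the restriction of (5), because its right side is 1 while $h_k(y)=0<c_k(y)$ for every $k$. As $Q(I)$ is full-dimensional, the restricted face is not a facet, a contradiction.

Hence $I$ contains every inner rung, that is, every agent of levels $1,\dots,t-1$. ∎
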